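# Topology and Parameter Estimation in Bulk Power Grids: Exact Recovery from Two Injection Snapshots

Claude

*Autonomous unpublished manuscript*

**Abstract.** The covariance of nodal phase angles determines the lines and susceptances of any power grid, provided that the variances of the nodal injections are known. Estimating those variances takes a long record of power measurements at every bus. This article asks how short the record can be. For the DC power flow model with independent injections, we prove that two snapshots of the injections and angles suffice with probability one. This holds for every topology, all susceptances and all variances. Without the covariance, a general grid with $N$ non-reference buses needs $N$ snapshots. One snapshot leaves at most $N!$ candidate grids, and it can leave exponentially many topologies even when the true grid is radial. We then give an iteration that converges geometrically to the exact grid from $O(\log N)$ snapshots, with constants independent of node degrees and of conditioning. This number of snapshots is of optimal order for bounded sensitivity to meter errors. With an estimated covariance, logarithmically many snapshots give the accuracy obtained from exactly known variances, up to a constant factor. Identification is also established for the linear coupled power flow model.

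## I. Introduction

A power grid is a graph whose nodes are buses and whose edges are energized lines. Control and market decisions depend on this graph and on its line parameters, and both change with switching. Bus voltages are increasingly recorded at high rates, so their covariance can be estimated accurately. Synchronized readings of the power injected at all buses are harder to obtain.

Deka, Talukdar, Chertkov and Salapaka [1] show that the voltage covariance reveals the topology of every grid without triangles. For arbitrary grids, their last theorem recovers the topology and susceptances through a matrix square root. That formula needs the variance of every injection, which they suggest taking from historical data. Sample variances from a finite record are never exact, so the resulting grid is not exact either. We ask: *how many readings of the injections are needed to recover an arbitrary grid exactly from its voltage covariance?*

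### A. Prior Work

Methods that use only voltages include the sign rule of [2] for radial grids and its extension to triangle-free grids in [1], [3]; see [4] for a survey. Blind source separation recovers a mixing matrix up to scaling and ordering when the sources are non-Gaussian [5], or are complex Gaussian with distinct circularity coefficients [6]. It does not apply to real Gaussian injections. Arbitrary graphs are learned under a known injection covariance in [7]. Symmetric graph filters are identified from known input covariances or from input-output pairs in [8].

Another line of work uses only paired readings of voltages and injections. Rin et al. [9, Theorem 1] prove that $N$ pairs are necessary and sufficient for a general grid with $N$ non-reference buses. Fewer suffice for sparse grids [10]. When the inputs can be chosen adaptively, polylogarithmically many products give a spectral approximation of a Laplacian [11]. To our knowledge, exact recovery of arbitrary grids with unknown variances from fewer than $N$ passively observed pairs has not been shown.

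### B. Contribution

We combine the voltage covariance with $T$ paired readings, which we call snapshots. For the DC model we obtain the following, with no assumption of sparsity, cycle length or generic parameters.

| Snapshots | Guarantee | Result |
|---|---|---|
| $1$ | At most $N!$ candidates; exponentially many can occur | Theorems 2, 5 |
| $2$ | Unique grid with probability one | Theorem 3 |
| $\lceil\sqrt{2N}\rceil$ | Exact recovery by a linear system and a square root | Corollary 2 |
| $O(\log N)$ | Geometric convergence to the exact grid | Theorem 7 |
| $\Theta(\log N)$ | Necessary and sufficient for bounded sensitivity on all grids | Theorem 8 |

Theorem 4 treats the linear coupled model, and Theorem 6 treats estimated covariances. The results cover the dense equivalents that arise when buses without injections are eliminated by Kron reduction.

Two ideas are borrowed. Our count of solutions follows Friedland's bound for the multiplicative inverse eigenvalue problem [12]. Our iteration is an adaptive control variate scheme in the tradition of [13], [14].

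Section II describes the models and the data. Section III proves the identification results. Section IV presents the learning algorithm and its analysis, and Section V concludes.

## II. Power Grid: Structure, Power Flows and Measurements

**Notation:** We write $[x]$ for the diagonal matrix with diagonal $x$, and $\mathrm{dg}(B)$ for the vector of diagonal entries of $B$. The Euclidean and spectral norms are $\|\cdot\|$, and $\|\cdot\|_F$ is the Frobenius norm. A bar denotes entrywise conjugation and $*$ the conjugate transpose. Division of vectors is entrywise.

**Structure:** The grid is a connected graph on buses $0,1,\dots,N$, with reference bus $0$. Line $(ij)$ has susceptance $\beta_{ij}>0$, and $\beta_{ij}=0$ for other pairs. Let $\beta_i=\sum_j\beta_{ij}$. Let $H$ be the weighted Laplacian with the reference row and column removed. It is positive definite, and its off-diagonal entries are nonpositive.

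**DC Power Flow (DC-PF) model:** Active injections and phase angles satisfy $p=H\theta$.

**Linear Coupled Power Flow (LC-PF) model:** Let $H_g$ be the reduced Laplacian of the line conductances, $q$ the reactive injections and $v$ the deviations of the voltage magnitudes. Then $p=H_gv+H\theta$ and $q=Hv-H_g\theta$.

Both models have the form $c=Yu$ with $Y=Y^\top$ invertible:
$$
(Y,u,c)=(H,\ \theta,\ p)\qquad\text{or}\qquad (Y,u,c)=(H_g-\mathrm iH,\ v+\mathrm i\theta,\ p-\mathrm iq).
$$

We use the injection model of [1].

**Assumption 1:** The injections at distinct non-reference buses are independent. Each is a centered Gaussian with nonsingular covariance.

Let $s_i=\mathbb E|c_i|^2$ and $S=[s]$. The voltage covariance $\Sigma=\mathbb E[uu^*]$ is positive definite and satisfies $Y\Sigma Y^*=S$.

**Measurements:** A *snapshot* is a pair $(u^{(t)},c^{(t)})$ with $c^{(t)}=Yu^{(t)}$. Unless stated otherwise, snapshots are independent draws under Assumption 1. The observer has $\Sigma$ and $T$ snapshots, and knows neither $Y$ nor $s$.

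A *candidate* is a symmetric matrix $Y'$ such that $Y'u^{(t)}=c^{(t)}$ for all $t$ and $Y'\Sigma Y'^*=[x]$ for some positive vector $x$, its *variance vector*. In the DC-PF we also require $Y'$ to be real and positive definite. Every grid that explains the data is a candidate.

For real $\hat\Sigma\succ0$ and $x>0$, the equation $\hat H\hat\Sigma\hat H=[x]$ has exactly one positive definite solution,
$$
\mathcal H(x,\hat\Sigma)=[x]^{1/2}\big([x]^{1/2}\hat\Sigma[x]^{1/2}\big)^{-1/2}[x]^{1/2}. \tag{1}
$$
This follows from the uniqueness of positive definite square roots. The identity $H=\mathcal H(s,\Sigma)$ is Theorem 11 of [1].

## III. Identification using Two Snapshots

Inserting a snapshot in Eq. (1) gives $N$ equations in the $N$ unknown variances, but they involve a matrix square root. The symmetry of $Y$ lets us remove it.

**Theorem 1.** *Consider a candidate with variance vector $x$ in either model, and let $X=[x]$. For any two snapshots $(u,c)$ and $(\tilde u,\tilde c)$, possibly equal, and every $k\ge0$,*
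$$
u^*(X\Sigma)^kX\,\tilde u=c^*(\bar\Sigma X)^k\bar\Sigma\,\tilde c. \tag{2}
$$

*Proof.* Let $Z=Y'^{-1}$. Since $Z$ is symmetric, $Z^*=\bar Z$. Hence $\Sigma=ZX\bar Z$, $\bar\Sigma=\bar ZXZ$, $u^*=c^*\bar Z$ and $\tilde u=Z\tilde c$. Both sides of Eq. (2) equal $c^*\bar ZX(ZX\bar ZX)^kZ\tilde c$. ∎

The left side of Eq. (2) has degree $k+1$ in $x$, while the right side has degree $k$. This difference leads to finiteness.

**Theorem 2.** *In either model, suppose that a snapshot $(u,c)$ has $u_i\ne0$ for all $i$. Then the candidates have at most $N!$ distinct variance vectors. In the DC-PF there are at most $N!$ candidates.*

*Proof.* Take both snapshots in Eq. (2) to be $(u,c)$, multiply by $(-z)^k$ and sum over $k$. For small $z$ this gives
$$
u^*(I+zX\Sigma)^{-1}Xu=c^*(I+z\bar\Sigma X)^{-1}\bar\Sigma c .
$$
The matrices $I+zX\Sigma$ and $I+z\bar\Sigma X$ are transposes of each other. Multiply by $z$ times their common determinant, and apply the matrix determinant lemma on the left:
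$$
\det\big(I+zX(\Sigma+uu^*)\big)-\det(I+zX\Sigma)=z\,c^*\operatorname{adj}(I+z\bar\Sigma X)\,\bar\Sigma c .
$$
Expand the left side in principal minors and compare the coefficients of $z^k$. We obtain
$$
\sum_{|K|=k}a_K\prod_{i\in K}x_i=b_{k-1}(x),\qquad k=1,\dots,N. \tag{3}
$$
Here $K$ ranges over subsets of $\{1,\dots,N\}$, and $b_{k-1}$ is a polynomial of degree at most $k-1$ determined by $\Sigma$ and $c$. With $\Sigma_K$ the principal submatrix on $K$,
$$
a_K=\det(\Sigma_K+u_Ku_K^*)-\det\Sigma_K=\det(\Sigma_K)\;u_K^*\Sigma_K^{-1}u_K>0 .
$$

The left sides of Eq. (3) have no common zero in $\mathbb C^N\setminus\{0\}$. Indeed, if $x\neq0$ has support $K$, then the left side with $k=|K|$ equals $a_K\prod_{i\in K}x_i\ne0$. The homogenized system therefore has no solution on the hyperplane at infinity.

A complex projective variety of positive dimension meets every hyperplane, so the system has finitely many solutions. By Bézout's theorem their number is at most the product of the degrees, which is $N!$. In the DC-PF, Eq. (1) determines a candidate from its variance vector. ∎

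### A. Identification in the DC-PF Model

A second snapshot eliminates every incorrect solution of Eq. (3).

**Theorem 3.** *Fix any grid and any injection covariances. Suppose that $u^{(1)}$ has no zero entry and that $u^{(2)}$ has a density conditionally on $u^{(1)}$. This holds almost surely for two independent snapshots. Then, with probability one, every candidate has variance vector $s$. In the DC-PF, the true grid is then the only candidate.*

*Proof.* Condition on the first snapshot. By Theorem 2 it leaves a finite set of variance vectors. Suppose that a vector $x\ne s$ in this set belongs to a candidate for both snapshots. Apply Eq. (2) with $k=0$ to the second snapshot, once for this candidate and once for the true grid. The right sides agree, so
$$
\sum_i(x_i-s_i)\,|u^{(2)}_i|^2=0 .
$$
This is a nontrivial polynomial equation in the real coordinates of $u^{(2)}$, and it holds with probability zero. A union over the finite set proves the first claim. The second follows from Eq. (1). ∎

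The first snapshot need not be random. It can be the pair of mean voltages and mean injections. It can also be supplied by a single power meter at the reference bus.

**Corollary 1.** *In the DC-PF, suppose that the covariance of the reference injection $p_0$ with $\theta$ is known along with $\Sigma$. Then at most $N!$ grids explain these covariances, and one snapshot identifies the true grid with probability one.*

*Proof.* Since $p_0=-\mathbf 1^\top H\theta$, the data determine $H\mathbf 1=-\Sigma^{-1}\mathbb E[p_0\theta]$. Use $(\mathbf 1,H\mathbf 1)$ as the first snapshot in Theorems 2 and 3. ∎

With more snapshots, the linear case of Eq. (2) is enough.

**Corollary 2.** *In the DC-PF, let $T(T+1)/2\ge N$. With probability one, $s$ is the only solution of*
$$
\sum_i x_i\,\theta^{(t)}_i\theta^{(t')}_i=p^{(t)\top}\Sigma\,p^{(t')},\qquad 1\le t\le t'\le T .
$$

*Proof.* By Theorem 1, $s$ is a solution. It is unique if the matrices $w_iw_i^\top$ are linearly independent, where $w_i=(\theta_i^{(t)})_{t\le T}$. Matrices of this form span the symmetric $T\times T$ matrices, so some choice of $w_1,\dots,w_N$ gives independence. Hence some $N\times N$ minor of the system is a nonzero polynomial in the angles. The angles have a joint density, so this minor is almost surely nonzero. ∎

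### B. Identification in the LC-PF Model

In the LC-PF, the pair $(\Sigma,s)$ does not determine $Y$. The same snapshots remove the remaining ambiguity.

**Theorem 4.** *In the LC-PF, let $r$ be the largest multiplicity of an eigenvalue of $\Sigma S$. If $T\ge\max(2,r/2)$, then with probability one the true grid is the only candidate. In particular, two snapshots suffice whenever $r\le4$.*

*Proof.* By Theorem 3 we may assume that every candidate $Y'$ has variance vector $s$. Define the conjugate-linear maps $Aw=Y^{-1}S\bar w$ and $A'w=Y'^{-1}S\bar w$. They satisfy
$$
A^2=A'^2=\Sigma S,\qquad Au^{(t)}=A'u^{(t)}=\Sigma\,\bar c^{(t)} .
$$
Thus the complex subspace $\mathcal U=\{w:Aw=A'w\}$ contains every $u^{(t)}$. It is invariant under $A$, because $w\in\mathcal U$ gives $A'(Aw)=A'^2w=A(Aw)$.

By the Takagi factorization [15], the invertible complex symmetric matrix $S^{1/2}Y^{-1}S^{1/2}$ equals $U\Lambda U^\top$, with $U$ unitary and $\Lambda$ positive diagonal. In the coordinates $w=S^{-1/2}U\xi$, the map $A$ is $\xi\mapsto\Lambda\bar\xi$, and $\Sigma S$ is $\Lambda^2$.

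Invariance under $\Lambda^2$ shows that $\mathcal U$ contains the component of each $u^{(t)}$ in each eigenspace of $\Lambda$. Invariance under $A$ shows that it contains the conjugate of that component, and hence its real and imaginary parts. In each eigenspace these $2T\ge r$ real vectors have a joint density, so they span it almost surely. This event does not depend on $Y'$. On it $\mathcal U=\mathbb C^N$, so $Y'=Y$. ∎

### C. One Snapshot is Not Enough

The number two in Theorem 3 cannot be lowered.

**Theorem 5.** *There is a constant $\alpha>0$ with the following property. For every even $N$ there is a radial grid, with unit susceptances and variances, such that in the DC-PF its covariance and one snapshot are explained by grids of at least $2^{\alpha N}$ different topologies, with probability tending to one as $N\to\infty$.*

*Proof.* First consider the path $0-1-2$, for which
$$
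H=\begin{bmatrix}2&-1\\-1&1\end{bmatrix},\qquad H^{-1}=\begin{bmatrix}1&1\\1&2\end{bmatrix},\qquad \Sigma=H^{-2}.
$$
With some probability $\pi_0>0$, the snapshot has $\rho=\theta_2/\theta_1\in(0,1/3)$. In that case put
$$
y=\begin{bmatrix}-\rho\\1\end{bmatrix},\qquad \eta=\frac{1-3\rho+\rho^2}{5-6\rho+2\rho^2}\in(0,\tfrac15),\qquad H'=H+\frac\eta\rho\,yy^\top .
$$
Since $y^\top\theta=0$, we have $H'\theta=p$. Since $H^{-1}y=(1-\rho,\,2-\rho)^\top$,
$$
(H'\Sigma H')_{12}=\frac\eta\rho(1-3\rho+\rho^2)-\frac{\eta^2}\rho(5-6\rho+2\rho^2)=0 .
$$
So $H'$ is a candidate. It is the reduced Laplacian of a triangle with the positive susceptances
$$
\beta'_{12}=1+\eta,\qquad \beta'_{01}=1-\eta(1-\rho),\qquad \beta'_{02}=\eta(1-\rho)/\rho .
$$

Now join $N/2$ such paths at the reference bus. The matrices $H$ and $\Sigma$ are block diagonal, and the paths have independent snapshots. With probability tending to one, at least $\pi_0N/4$ of the paths can each be kept or replaced by a triangle. Take $\alpha=\pi_0/4$. ∎

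## IV. Topology Learning using Variance Correction

Solving Eq. (3) directly may require examining $N!$ roots. We now give an efficient method for the DC-PF.

A guess $x$ for the variances yields a matrix $\hat H$ through Eq. (1), and with it the predicted injections $\hat p=\hat H\theta$. If the covariance is exact, $\hat p_i$ has variance exactly $x_i$. Therefore $x_i+p_i^2-\hat p_i^2$ is an unbiased estimate of $s_i$, and its noise vanishes as $x$ approaches $s$. Algorithm 1 repeats this correction.

---

**Algorithm 1** Topology Learning using Variance Correction

**Input:** Exact or estimated covariance $\hat\Sigma$; a batch $\mathcal B_0$ of $m$ snapshots; further batches $\mathcal B_1,\dots,\mathcal B_k$ of $144$ snapshots each; an integer $\ell\ge0$

**Output:** Estimate $\hat H$ of the reduced Laplacian

1. For all $i$, set $\hat s_i=\frac1m\sum_{t\in\mathcal B_0}(p_i^{(t)})^2$ and $x_i=\hat s_i$.
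2. **for** $\mathcal B=\mathcal B_1,\dots,\mathcal B_k$, and then $\ell$ times for $\mathcal B=\mathcal B_0$, **do**
   - Compute $\hat p^{(t)}=\mathcal H(x,\hat\Sigma)\,\theta^{(t)}$ for $t\in\mathcal B$.
   - For all $i$, set $y_i=x_i+\frac1{|\mathcal B|}\sum_{t\in\mathcal B}\big((p_i^{(t)})^2-(\hat p_i^{(t)})^2\big)$.
   - For all $i$, replace $x_i$ by the point of the interval $[\frac45\hat s_i,\frac54\hat s_i]$ nearest to $y_i$.
3. Return $\hat H=\mathcal H(x,\hat\Sigma)$.

---

Each iteration takes one matrix square root. We measure the error by
$$
d(\hat H)=\|S^{-1/2}(\hat H-H)H^{-1}S^{1/2}\|_F .
$$
The matrix inside the norm is similar to the symmetric matrix $H^{-1/2}(\hat H-H)H^{-1/2}$, whose spectral norm is therefore at most $d(\hat H)$. The susceptances read from the off-diagonal entries and row sums of $\hat H$ thus satisfy
$$
|\hat\beta_{ij}-\beta_{ij}|\le d(\hat H)\sqrt{\beta_i\beta_j},\qquad 0\le i<j\le N. \tag{4}
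$$

**Normalization:** Replace $p$, $\theta$, $x$ by $S^{-1/2}p$, $S^{1/2}\theta$, $x/s$, and transform the matrices accordingly. The algorithm commutes with this change, by the uniqueness in Eq. (1), and $d$ is unchanged. In the lemmas and proofs below we may therefore assume
$$
S=I,\qquad \Sigma=H^{-2},
$$
where $H$ is positive definite with nonpositive off-diagonal entries. We write
$$
\delta=x-\mathbf 1,\qquad Q=\hat HH^{-1},\qquad \Delta=Q-I,\qquad P=QQ^\top .
$$
Then $\hat p=Qp$ and $d(\hat H)=\|\Delta\|_F$.

Let $\phi_a$ be an orthonormal eigenbasis of $H$ with eigenvalues $\lambda_a$. Define a linear map $\mathcal M$ on symmetric matrices by
$$
\phi_a^\top\mathcal M(B)\phi_b=\frac{\lambda_a}{\lambda_a+\lambda_b}\,\phi_a^\top B\phi_b .
$$
The multipliers lie in $(0,1)$, and $\mathcal M(B)+\mathcal M(B)^\top=B$. Hence
$$
\tfrac12\|B\|_F\le\|\mathcal M(B)\|_F\le\|B\|_F . \tag{5}
$$

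The first lemma controls the square root without reference to the condition number of $H$.

**Lemma 1.** *For every $\hat H\succ0$:*

*(a) $\|\Delta\|_F\le\lambda_{\min}(P)^{-1/2}\,\|P-I\|_F$.*

*(b) $\Delta=\mathcal M(P-I)-\mathcal M(\Delta\Delta^\top)$.*

*Proof.* (a) The matrix $Q$ is similar to $H^{-1/2}\hat HH^{-1/2}$, so its eigenvalues $\nu_a$ are positive. From $P-I=\Delta Q^\top+\Delta^\top$ we get
$$
\operatorname{tr}\big((P-I)Q^{-\top}\Delta^\top\big)=\|\Delta\|_F^2+\sum_a\frac{(\nu_a-1)^2}{\nu_a}\ge\|\Delta\|_F^2 .
$$
The left side is at most $\|P-I\|_F\|Q^{-1}\|\|\Delta\|_F$, and $\|Q^{-1}\|=\lambda_{\min}(P)^{-1/2}$.

(b) The matrix $\Delta H$ is symmetric. In the eigenbasis this reads $\Delta_{ab}\lambda_b=\Delta_{ba}\lambda_a$, so $\Delta=\mathcal M(\Delta+\Delta^\top)$. Finally, $\Delta+\Delta^\top=P-I-\Delta\Delta^\top$. ∎

### A. Concentration for the Reused Batch

We show that a batch of logarithmic size is accurate for all perturbations of the variances at once. The sign pattern of $H$ enters through the resolvents $R_\mu=\mu(H+\mu I)^{-1}$. The next lemma is a form of the maximal ergodic inequality (see [16]), which we prove by the classical $TT^*$ method.

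**Lemma 2.** *Let $\mu_1,\dots,\mu_N>0$. The matrix whose $i$-th row is the $i$-th row of $R_{\mu_i}$ has spectral norm at most $9$.*

*Proof.* A positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse. So $(H+\mu I)^{-1}$ is entrywise nonnegative. It is entrywise nonincreasing in $\mu$, since its derivative is $-(H+\mu I)^{-2}$. Hence $0\le R_\mu\le2R_{2^j}$ entrywise for $2^j\le\mu<2^{j+1}$.

The spectral norm is monotone on entrywise nonnegative matrices. It therefore suffices to prove the bound $9/2$ when every $\mu_i$ is an integer power of two. Call the matrix in this case $V$.

For $\nu\ge2\mu$, the resolvent identity gives, entrywise,
$$
R_\mu R_\nu=\frac{\mu\nu}{\nu-\mu}\big((H+\mu I)^{-1}-(H+\nu I)^{-1}\big)\le2R_\mu .
$$
Now $(VV^\top)_{ij}=(R_{\mu_i}R_{\mu_j})_{ij}$. If $\mu_i\ne\mu_j$, this is at most $2(V_{ij}+V_{ji})$. The entries with $\mu_i=\mu_j$ form a block diagonal matrix whose blocks are principal submatrices of matrices $R_\mu^2$, so its norm is at most $1$. Thus $\|V\|^2\le1+4\|V\|$, and $\|V\|\le2+\sqrt5<9/2$. ∎

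Let $F=\frac1m\sum_{t\in\mathcal B_0}p^{(t)}p^{(t)\top}-I$.

**Lemma 3.** *There is an absolute constant $C_0$ such that, for $\varepsilon\in(0,1)$ and $m\ge C_0\log(2N/\varepsilon)$, the following event $\Omega$ has probability at least $1-\varepsilon/2$. For all $i$ and all $\delta\in\mathbb R^N$,*
$$
|F_{ii}|\le\tfrac18,\qquad \|\mathrm{dg}(\mathcal M([\delta])F)\|\le\tfrac18\|\delta\|,\qquad \big|\operatorname{tr}\big(\mathcal M([\delta])F\mathcal M([\delta])^\top\big)\big|\le\tfrac18\|\delta\|^2 . \tag{6}
$$

*Proof.* For $(\zeta,\delta)\in\mathbb R^{2N}$ let $L=[\zeta]+\mathcal M([\delta])$. Let $W=\sum_jp_jW_j$ be the $N\times2N$ matrix of the map $(\zeta,\delta)\mapsto Lp$. Put $G=W^\top W$, and let $G_t$ be its value at $p^{(t)}$. The matrix $\frac1m\sum_tG_t-\mathbb EG$ represents the quadratic form $\operatorname{tr}(LFL^\top)$. If its norm is at most $1/8$, then its two diagonal blocks and its off-diagonal block give Eq. (6). We bound this norm in three steps.

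*Step 1: variances.* The quadratic form of $\sum_jW_j^\top W_j$ is $\|L\|_F^2$. By Eq. (5), this matrix has norm at most $2$.

Next, $\mathcal M(B)\phi_b=(I-R_{\lambda_b})B\phi_b$. Hence for $w\in\mathbb R^N$,
$$
w^\top\Big(\sum_jW_jW_j^\top\Big)w=\mathbb E\|W^\top w\|^2=\|w\|^2+\sum_i\sum_b\phi_b(i)^2\,(w-R_{\lambda_b}w)_i^2 .
$$
Since $\sum_b\phi_b(i)^2=1$, the inner sum is at most $(w-R_{\mu_i}w)_i^2$ for some eigenvalue $\mu_i$. By Lemma 2 the total is at most $(1+10^2)\|w\|^2$.

The symmetric matrices $A_j=\begin{bmatrix}0&W_j\\W_j^\top&0\end{bmatrix}$ therefore satisfy $\|\sum_jA_j^2\|\le\sigma^2$, where $\sigma^2=101$.

*Step 2: moments.* We need an operator moment bound of Khintchine type (compare [17]). Let $A=\sum_jp_jA_j$. For a vector-valued polynomial $f(p)$, put $\|f\|_2^2=\mathbb E\|f\|^2$ and $\mathcal Df=\sum_jA_j\partial_jf$. If $f$ has degree at most $n$, then the Cauchy–Schwarz inequality and the Hermite expansion give
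$$
\|\mathcal Df\|_2^2\le\sigma^2\sum_j\|\partial_jf\|_2^2\le\sigma^2n\|f\|_2^2 .
$$
Let $f$ have degree at most $n-1$, and put $h=Af$. Gaussian integration by parts gives
$$
\|h\|_2^2=\mathbb E\langle\mathcal Df,h\rangle+\mathbb E\langle f,\mathcal Dh\rangle\le2\sigma\sqrt n\,\|f\|_2\|h\|_2 .
$$
Starting from a constant vector and iterating, we find $\mathbb EA^{2n}\preceq n!\,\omega^nI$ with $\omega=4\sigma^2$. Since $G^n$ is a diagonal block of $A^{2n}$, we have $0\preceq\mathbb EG^n\preceq n!\,\omega^nI$.

*Step 3: tails.* For $|\tau|\le1/(2\omega)$, the exponential series gives
$$
\log\mathbb Ee^{\tau G}\preceq\mathbb Ee^{\tau G}-I\preceq\tau\,\mathbb EG+2\tau^2\omega^2I .
$$
We use [18, Theorem 3.6]: for independent random symmetric matrices $B_t$ and any $\tau>0$,
$$
\mathbb P\Big(\lambda_{\max}\Big(\sum_tB_t\Big)\ge a\Big)\le e^{-\tau a}\operatorname{tr}\exp\Big(\sum_t\log\mathbb Ee^{\tau B_t}\Big).
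$$
Apply it to the matrices $\pm G_t$ together with the constant summand $\mp m\,\mathbb EG$. Taking $a=m/8$ and $\tau=1/(32\omega^2)$ yields
$$
\mathbb P\Big(\Big\|\frac1m\sum_tG_t-\mathbb EG\Big\|\ge\frac18\Big)\le4N\exp\Big(-\frac m{512\,\omega^2}\Big).
$$
This is at most $\varepsilon/2$ when $C_0$ is large enough. ∎

On $\Omega$ we have $\hat s_i\in[\frac78,\frac98]$. The interval used in Algorithm 1 then contains $1$ and lies in $[\frac23,\frac32]$. So every iterate lies in $[\frac23,\frac32]^N$, the projection never increases the error, and the initial error satisfies $\|\delta\|^2\le N/64$.

### B. Learning with an Estimated Covariance

Let $\hat\Sigma$ be fixed, or independent of the snapshots and conditioned upon. Define its relative error by
$$
\Gamma=\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I,\qquad \gamma=\|\Gamma\|_F .
$$
The normalization does not change the eigenvalues of $\Gamma$.

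**Theorem 6.** *Consider any grid and any variances in the DC-PF, and suppose that $\|\Gamma\|\le1/2$. Run Algorithm 1 with $m\ge C_0\log(2N/\varepsilon)$ and $\ell=0$. Then*
$$
\mathbb E\big[d(\hat H)^2\mid\Omega\big]\le2^{-k}N+162\,\gamma^2 .
$$
*In comparison, Eq. (1) with the exact variances has error $d(\mathcal H(s,\hat\Sigma))\ge\gamma/4$.*

*Proof.* Condition on a batch $\mathcal B_0$ in $\Omega$ and on the current iterate $x$, and let $\hat H=\mathcal H(x,\hat\Sigma)$. The equation $\hat H\hat\Sigma\hat H=[x]$ reads
$$
P+Q\Gamma Q^\top=[x]. \tag{7}
$$
Thus $\frac12P\preceq[x]\preceq\frac32P$, which gives $\frac49I\preceq P\preceq3I$ and $\|Q\Gamma Q^\top\|_F\le3\gamma$. By Lemma 1(a),
$$
\|\Delta\|_F^2\le\tfrac94(\|\delta\|+3\gamma)^2\le\tfrac92\big(\|\delta\|^2+9\gamma^2\big). \tag{8}
$$

The next batch is independent of $x$. By Eq. (7), $\mathbb Ey-\mathbf 1=\mathrm{dg}(Q\Gamma Q^\top)$, which has norm at most $3\gamma$.

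For centered jointly Gaussian variables $a,b$ we have $\operatorname{Var}(ab)\le2\,\mathbb Ea^2\,\mathbb Eb^2$. Take $a=p_i-\hat p_i$ and $b=p_i+\hat p_i$. Here $\mathbb Eb^2\le2(1+P_{ii})\le8$, and $\mathbb Ea^2$ is the squared norm of the $i$-th row of $\Delta$. Summing over $i$ and using Eq. (8),
$$
\mathbb E\|y-\mathbf 1\|^2\le9\gamma^2+\tfrac{16}{144}\|\Delta\|_F^2\le\tfrac12\|\delta\|^2+\tfrac{27}2\gamma^2 .
$$
After $k$ iterations, therefore,
$$
\mathbb E\big[\|\delta\|^2\mid\Omega\big]\le2^{-k}N/64+27\gamma^2 . \tag{9}
$$
Together with Eq. (8), this proves the first claim.

For the second claim take $x=\mathbf 1$ in Eq. (7). Then $\frac23I\preceq P\preceq2I$ and $\Gamma=-Q^{-1}(\Delta Q^\top+\Delta^\top)Q^{-\top}$. Hence $\gamma\le\frac32(\sqrt2+1)\|\Delta\|_F\le4\|\Delta\|_F$. ∎

**Remark:** Let $\hat\Sigma$ be the sample covariance of $n$ further angle vectors. Then $\mathbb E\gamma^2=N(N+1)/n$, and $\|\Gamma\|\le1/2$ with high probability once $n$ is a large multiple of $N$. Taking $k=\lceil\log_2n\rceil$ gives error $O(N/\sqrt n)$ from $O(\log n)$ snapshots, at any fixed confidence level.

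Suppose instead that the sample variances of $T$ snapshots are inserted in Eq. (1). Even with the exact covariance, the $i$-th row of $Q$ has norm $\sqrt{x_i}$, so $d^2\ge\sum_i(\sqrt{x_i}-1)^2$. This has mean of order $N/T$, so the same mean square error requires at least of order $n/N$ snapshots.

### C. Learning with the Exact Covariance

Once the error is small, fresh snapshots are no longer needed. A fixed set of snapshots then gives arbitrary precision.

**Theorem 7.** *Consider any grid and any variances in the DC-PF. Run Algorithm 1 with*
$$
\hat\Sigma=\Sigma,\qquad m=\lceil C_0\log(2N/\varepsilon)\rceil,\qquad k=\lceil\log_2(18N^3/\varepsilon)\rceil,
$$
*so that it uses $O(\log(2N/\varepsilon))$ snapshots in total. With probability at least $1-\varepsilon$, the output satisfies $d(\hat H)\le2^{-\ell}$ simultaneously for all $\ell\ge0$.*

*Proof.* Apply Markov's inequality to Eq. (9) with $\gamma=0$. Given $\Omega$, the probability that $\|\delta\|>1/(24N)$ after $k$ iterations is at most $9N^32^{-k}\le\varepsilon/2$. Assume from now on that $\Omega$ holds and that $\|\delta\|\le1/(24N)$. The rest of the argument is deterministic.

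Here $P=[x]$, so Lemma 1(a) gives $\|\Delta\|_F^2\le\frac32\|\delta\|^2$. An iteration with $\mathcal B_0$ produces
$$
\begin{aligned}
y-\mathbf 1&=\mathrm{dg}(F-QFQ^\top)=-2\,\mathrm{dg}(\Delta F)-\mathrm{dg}(\Delta F\Delta^\top)\\
&=-2\,\mathrm{dg}\big(\mathcal M([\delta])F\big)+2\,\mathrm{dg}\big(\mathcal M(\Delta\Delta^\top)F\big)-\mathrm{dg}(\Delta F\Delta^\top),
\end{aligned}
$$
where the last step uses Lemma 1(b).

By Eq. (6), the first term has norm at most $\|\delta\|/4$. By Eq. (5), the other two together have norm at most $3\|F\|\|\Delta\|_F^2$. The matrix $I+F$ is positive semidefinite with trace at most $9N/8$, so $\|F\|\le9N/8$. Therefore
$$
\|y-\mathbf 1\|\le\tfrac14\|\delta\|+6N\|\delta\|^2\le\tfrac12\|\delta\| .
$$
Each iteration thus at least halves the error. After $\ell$ of them, $d(\hat H)\le\sqrt{3/2}\;2^{-\ell}/(24N)\le2^{-\ell}$. ∎

Let $\beta_{\min}$ be a positive lower bound on the line susceptances. By Eq. (4), thresholding the estimates at $\beta_{\min}/2$ returns the exact topology once $2^\ell>2\max_i\beta_i/\beta_{\min}$. Weak lines thus increase the number of iterations but not the number of snapshots.

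### D. Sensitivity to Meter Errors

Two snapshots identify the grid, but they may do so with poor conditioning. The matrices $\mathcal H(x,\Sigma)$ all explain the covariance, so only the snapshots can separate them. Define the *sensitivity* of $T$ snapshots as
$$
\kappa=\limsup_{x\to s}\frac{\|x/s-\mathbf 1\|}{\Big(\frac1T\sum_{t}\big\|S^{-1/2}\big(\mathcal H(x,\Sigma)\theta^{(t)}-p^{(t)}\big)\big\|^2\Big)^{1/2}} .
$$
To first order, meter errors of normalized root mean square size $\eta$ can imitate a relative change of size $\kappa\eta$ in the variances, and no larger change. The sensitivity is a property of the data and does not depend on the algorithm.

**Theorem 8.** *In the DC-PF:*

*(a) For every grid and all variances, $T\ge C_0\log(2N/\varepsilon)$ gives $\kappa\le\sqrt8$ with probability at least $1-\varepsilon$.*

*(b) For a star centered at the reference bus, $T\le\log_3N$ gives $\kappa\ge\frac23N^{1/T}$ with probability at least $1-1/e$.*

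*Proof.* Let $F$ be formed from all $T$ snapshots. The squared denominator in $\kappa$ is $\operatorname{tr}(\Delta(I+F)\Delta^\top)$.

(a) By Lemma 1, $\Delta=\mathcal M([\delta])+O(\|\delta\|^2)$. On $\Omega$, Eqs. (5) and (6) show that the trace is at least $(\frac14-\frac18)\|\delta\|^2-O(\|\delta\|^3)$.

(b) For a star, $H$ is diagonal and $Q=[x]^{1/2}$. Varying only $x_i$ gives $\kappa\ge2(1+F_{ii})^{-1/2}$. Let $\tau=3N^{-1/T}\le1$. A standard Gaussian lies in $[-\tau,\tau]$ with probability at least $\tau/3$. So each bus, independently, has all $T$ readings in that interval with probability at least $1/N$. Some bus does with probability at least $1-1/e$, and then $\kappa\ge2/\tau$. ∎

In part (b) the competing matrices are themselves star grids, so the limitation applies to every estimation method.

## V. Conclusion

We have determined how much injection data is needed to recover an arbitrary grid from its phase angle covariance. In the DC model, two snapshots always suffice with probability one, while one can fail. Order $\log N$ snapshots permit efficient recovery and are necessary for bounded sensitivity. In the linear coupled model, two snapshots suffice unless $\Sigma S$ has an eigenvalue of multiplicity greater than four.

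The exact recovery statements assume an exact covariance, noiseless snapshots and independent injections. The constants in Section IV are large and have not been optimized, and we report no simulations. At practical grid sizes, Corollary 2 gives the smaller guaranteed snapshot count. It remains open whether a constant number of snapshots allows recovery in polynomial time, and whether Algorithm 1 extends to the linear coupled model.
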